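# MMAS Is Efficient on All Connected Plateaus of Polynomial Size If and Only If Its Pheromone Memory Is Negligible

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ant colony algorithm MMAS, with pheromone borders $1/n$ and $1-1/n$, accepts solutions of equal fitness in order to explore plateaus. On Needle it is known to keep up with the (1+1) EA. We study functions whose only obstacle is one connected plateau. The (1+1) EA optimizes them in expected polynomial time whenever the plateau has polynomial size. We prove that MMAS has the same guarantee if and only if its evaporation factor satisfies $\rho\ge 1-1/(n-1)-n^{-\omega(1)}$, that is, if and only if it differs negligibly from the (1+1) EA. For every constant $\rho\in(0,1)$, there is a plateau of polynomial size on which MMAS needs $e^{\Omega(n/\log n)}$ steps with high probability. There is also a plateau of exponential size on which, with high probability, MMAS needs polynomial time and the (1+1) EA needs exponential time.

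## 1 Introduction

Ant Colony Optimization (ACO) differs from simple evolutionary algorithms (EAs) in that it stores information on earlier solutions in pheromone values (Dorigo and Stützle, 2004). A basic task of the theory is to find out what this memory changes. The standard test case is MMAS, a best-so-far version of the MAX-MIN ant system of Stützle and Hoos (2000). For an evaporation factor $\rho\ge1-1/(n-1)$ it coincides with the (1+1) EA, and smaller values of $\rho$ add memory.

The known results suggest that a moderate amount of memory changes little. Gutjahr and Sebastiani (2008) transferred the fitness-level method to a variant that accepts only strict improvements. Neumann, Sudholt, and Witt (2007, 2009) showed that MMAS is efficient on unimodal functions with polynomially many values for every $\rho=1/\mathrm{poly}(n)$. Kötzing, Neumann, Sudholt, and Wagner (2011) proved the same for linear functions. A drastic difference between MMAS and the (1+1) EA is known for a fitness function that changes over time (Kötzing and Molter, 2012).

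Plateaus are the reason why MMAS accepts ties. Jansen and Wegener (2001) showed that accepting ties lets the (1+1) EA cross a short path of constant fitness in polynomial time. Neumann, Sudholt, and Witt (2007) advocated the same rule for ACO and proved that MMAS with $\rho=\Omega(1)$ is competitive with the (1+1) EA on Needle. Sudholt (2011) developed their mixing time argument further. The plateau of Needle, however, is essentially a full cube. The (1+1) EA copes with plateaus of any shape, since it performs a symmetric random walk on them.

In this paper, we determine when MMAS has this ability. It is efficient on all connected plateaus of polynomial size exactly if $\rho\ge1-1/(n-1)-n^{-\omega(1)}$ (Theorem 5). If $\rho=\Omega(1/\log n)$ and $\rho$ lies below $1-1/(n-1)$ by at least an inverse polynomial, our lower bound is $e^{\Omega(\rho n/\log n)}$ (Theorem 2). In the same range, MMAS is exponentially faster than the (1+1) EA on a suitable plateau of exponential size (Theorem 3). We are not aware of an earlier superpolynomial separation of the two algorithms on a static function for constant $\rho$.

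The cause is that memory gives the walk on a plateau a direction. We construct a chain of identical clusters along which MMAS drifts although all points have the same fitness. This resembles the ratchets of statistical physics (Reimann, 2002). One of our two cluster types exploits a preference for points with many equally fit neighbors. Van Nimwegen, Crutchfield, and Huynen (1999) described such a preference for large populations.

Section 2 defines the algorithms, and Section 3 introduces plateau functions and proves the positive result. Section 4 analyzes single clusters, which are chained together in Section 5. Section 6 treats small evaporation factors and completes the characterization. We end with some conclusions.

## 2 Algorithms

We maximize functions $f\colon\{0,1\}^n\to\mathbb R$. On the usual chain construction graph, the pheromones form a vector $p$, and a *sample* sets each bit $j$ to 1 independently with probability $p_j$. For $\rho=\rho(n)\in(0,1]$, an *update* with respect to $x^*$ replaces each $p_j$ by
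$$\min\{\max\{(1-\rho)p_j+\rho x_j^*,\ 1/n\},\ 1-1/n\}.$$

**Algorithm 1 (MMAS)**

1. Set $p_j:=1/2$ for all $j$. Sample $x^*$ and update with respect to $x^*$.
2. Sample $x$. If $f(x)\ge f(x^*)$, *accept* $x$, i.e., set $x^*:=x$.
3. Update with respect to $x^*$ and go to 2.

**Algorithm 2 ((1+1) EA)**

1. Choose $x^*$ uniformly at random.
2. Create $x$ by flipping each bit of $x^*$ independently with probability $1/n$.
3. If $f(x)\ge f(x^*)$, set $x^*:=x$. Go to 2.

Sampling $x^*$ again counts as an acceptance. The *optimization time* is the number of samples until an optimum is found. Throughout, $n$ is sufficiently large, and $|x|$ is the number of ones in $x$.

We call $|p_j-x_j^*|$ the *flip probability* of bit $j$. The bit is *frozen* if this equals $1/n$. Define
$$h:=\max\{1/n,\ (1-\rho)(1-1/n)\},\qquad \mu:=h-1/n,\qquad \tau:=\lceil(\ln n)/\rho\rceil .$$
After any update, all flip probabilities lie in $[1/n,h]$. A *state* is a pair $(x^*,p)$ with this property. Suppose that, starting from some state, a bit of $x^*$ keeps its value for $t-1$ iterations. Its flip probability in the $t$-th iteration is then at most
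$$q_t:=\max\{1/n,\ h(1-\rho)^{t-1}\},\qquad\text{and}\qquad q_1+\dots+q_t\le 1/\rho+t/n. \tag{1}$$
After $\tau$ updates towards the same value, a bit is frozen.

We call $\mu$ the *memory*. It equals $(1-1/n)\max\{0,\,1-1/(n-1)-\rho\}$, and for $\mu=0$ the two algorithms are identical.

## 3 Plateau Functions

The following class is modeled on the short path function of Jansen and Wegener (2001).

**Definition 1** *Let $S\subseteq\{0,1\}^n$ contain $0^n$ and be connected under single bit flips. Let $\emptyset\ne S^*\subseteq S$. The associated* plateau function *has value $2$ on $S^*$, value $1$ on $S\setminus S^*$, and value $-|x|$ at every $x\notin S$. Its* size *is $|S|$.*

From every search point, single bit flips lead to an optimum without any loss of fitness. Since only the first visit to $S^*$ matters, we may analyze the algorithms as if all points of $S$ had the same fitness.

We use three standard facts on an irreducible Markov chain on $S$ with a symmetric transition matrix $P$ (Lyons and Peres, 2016, Chapter 2). For $x\notin A$, let $\mathcal C(x,A)$ be the probability that the chain started in $x$ visits $A$ before returning to $x$.

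- **(E1)** If $x$ and $z$ are joined by a path of $d$ transitions of probability at least $c$ each, then $\mathcal C(x,z)\ge c/d$.
- **(E2)** The expected time to get from $x$ to $z$ is at most $|S|/\mathcal C(x,z)$.
- **(E3)** If $g(x)\ge1$ and $g\le0$ on $A$, then $\mathcal C(x,A)\le\frac12\sum_{y,y'}P(y,y')(g(y)-g(y'))^2$.

**Theorem 1** *From any starting point, the (1+1) EA optimizes a plateau function in expected time $O(n\log n+n|S|^2)$. If $\mu=n^{-\omega(1)}$ and $|S|=\mathrm{poly}(n)$, the same bound holds for MMAS.*

**Proof:** Outside $S$, the (1+1) EA optimizes $-|x|$, so it reaches $S$ in expected time $O(n\log n)$ (Droste, Jansen, and Wegener, 2002). On $S$ its transition matrix is symmetric, and Hamming neighbors are reached with probability at least $1/(en)$. By (E1) and (E2), the remaining expected time is at most $en|S|^2$.

Let $t$ be twice the resulting bound. For equal $x^*$, the samples of the two algorithms have total variation distance at most $n\mu$. Hence, from any state, MMAS succeeds within $t$ iterations with probability at least $1/2-tn\mu\ge1/4$. Repeating such phases proves the claim. ∎

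## 4 Spheres and Stars

In Sections 4 and 5, we fix an integer $C\ge1$ and assume
$$\rho\ge\frac1{C\ln n}\qquad\text{and}\qquad\mu\ge n^{-C}. \tag{2}$$
This covers every constant $\rho\in(0,1)$. It implies $\tau=O(\log^2n)$ and $h=(1-\rho)(1-1/n)$.

Let $m:=\lfloor n/6\rfloor$ and $r:=1/(n-1)$, and let $e_1,\dots,e_m$ be the unit vectors in $\{0,1\}^m$. The set $Y$ is either the *sphere* $\{e_1,\dots,e_m\}$ or the *star* $\{0^m,e_1,\dots,e_m\}$.

For $a\in[1/3,1]$, the *cluster process* samples and updates $m$ pheromones as MMAS does, still with borders $1/n$ and $1-1/n$. It accepts a sample in $Y$ with probability $a$ and rejects all other samples. It starts frozen at $e_1$.

From any state, $\tau$ consecutive acceptances of $e_j$ freeze the process at $e_j$, and the probability of this event is bounded below uniformly in the state. So the reachable states form a countable, positive recurrent class that is closed under permutations of the bits. Its stationary distribution $\pi$ is unique and therefore invariant under these permutations. We write
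$$P_0:=\prod_j(1-p_j),\qquad Q:=\sum_j\frac{p_j}{1-p_j}.$$
Then $0^m$ is sampled with probability $P_0$, and in equilibrium $e_1$ is sampled with probability $E_\pi[P_0Q]/m$. With $H$ denoting Hamming distance, define
$$w_0:=\sum_{y\in Y}r^{|y|},\qquad w_1:=\sum_{y\in Y}r^{H(y,e_1)},\qquad \beta:=\frac{w_0\,E_\pi[P_0Q]}{m\,w_1\,E_\pi[P_0]}. \tag{3}$$
In Section 5, $\beta$ will be the ratio of forward to backward jumps in a chain of clusters. For the (1+1) EA this ratio is 1. We show that it is smaller for MMAS.

### 4.1 General Results

The first lemma limits the total amount of pheromone.

**Lemma 1** *For any set of at most $n$ bits, let $s:=\sum_j(p_j-1/n)$, summed over this set.*

(a) *An update with respect to a string with at most one 1 in the set yields a value $s'\le 1-2/n+(1-\rho)\max\{0,\,s-(1-2/n)\}$.*

(b) *If $s\le1-1/n$, a sample has at most one 1 in the set with probability at least $1/6$.*

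**Proof:** (a) If no bit is reinforced towards 1, then $s'\le(1-\rho)s$. Suppose that one bit is. If all other bits end at $1/n$, then $s'\le1-2/n$. Otherwise, some other bit is not cut off at the border, and $s'\le(1-\rho)s+\rho(1-1/n)-\rho/n$.

(b) Write bit $j$ as the OR of two independent bits with success probabilities $1/n$ and $(p_j-1/n)/(1-1/n)$. All bits of the first kind are 0 with probability at least $1/3$. By Markov's inequality, at most one bit of the second kind is 1 with probability at least $1/2$. ∎

In particular, the cluster process always satisfies $s\le1-2/n$.

The next lemma follows one pheromone value from an acceptance to the next. It applies if accepted samples favor the value 0 and the acceptance probability changes slowly. Like Lemma 1, it does not require (2).

**Lemma 2** *For each $\gamma\in(0,1)$ there are $\theta,\lambda\in(0,1)$ and $M\ge1$ such that the following holds for $\rho\le\lambda$. Fix $p\in[1/n,1-1/n]$ and $A_0\in[\gamma,1]$. Let $X$ be a random bit such that $\xi:=\mathrm{Prob}(X=1)$ satisfies*
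$$\frac{\xi}{1-\xi}\le\frac1{1.05}\cdot\frac p{1-p}.$$
*Given $X$ and possibly further information, let $T$ be the index of the first success in independent trials whose success probabilities satisfy $A_t\ge\gamma$ and $|A_t-A_0|\le\lambda t$. Let $p'$ result from $p$ by $T$ updates towards $X$, and put $Z:=e^{\theta p/\rho}$ and $Z':=e^{\theta p'/\rho}$. Then $E[Z']\le(1+M\xi)Z$. If $p\ge100/n$, then*
$$E[Z']\le\bigl(1-\theta p(1-p)/80\bigr)Z.$$

**Proof:** Given $X$, the variable $T$ is dominated by a geometric variable with parameter $\gamma$. So $E[T^2e^{\gamma T/2}\mid X]\le M$ for some $M=M(\gamma)$. Put $\theta:=\min\{\gamma/2,\,1/(160M)\}$. We have $Z'\le Z$ if $X=0$ and $Z'\le Ze^{\theta T}$ otherwise, which gives the first claim.

We can couple $T$ with a geometric variable of parameter $A_0$ so that they differ with probability at most $\sum_t\lambda t(1-\gamma)^{t-1}=\lambda/\gamma^2$. By the Cauchy–Schwarz inequality, $|E[T\mid X]-1/A_0|=O(\sqrt\lambda)$. The quantity $\eta:=1-(1-\rho)^T$ lies between $\rho T-\rho^2T^2/2$ and $\rho T$. For small $\lambda$ we therefore have
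$$0.995\le A_0\,E[\eta\mid X]/\rho\le1.005 .$$

Let $p\ge100/n$. If $X=1$, then $p'\le p+\eta(1-p)$, and we put $\Delta:=\eta(1-p)/\rho$. If $X=0$, then $p'\le p-\eta(p-1/n)$, and we put $\Delta:=-0.99\,\eta p/\rho$. In both cases, $Z'\le Ze^{\theta\Delta}$ and $|\Delta|\le T|X-p|$.

Let $v:=(1-\xi)p$. The assumption on $\xi$ gives $\xi(1-p)\le v/1.05$ and $v\ge p(1-p)$. Hence
$$E[\Delta]\le\frac v{A_0}\Bigl(\frac{1.005}{1.05}-0.99\cdot0.995\Bigr)\le-\frac v{40},\qquad E[\Delta^2e^{\theta|\Delta|}]\le M\,E[(X-p)^2]\le2Mv .$$
Using $e^x\le1+x+x^2e^{|x|}$, we obtain $E[e^{\theta\Delta}]\le1-\theta v/40+2M\theta^2v\le1-\theta v/80$. ∎

### 4.2 The Sphere

After a move from one unit vector to another, MMAS samples the center $0^m$ more often than mutation would. Any positive amount of memory has this effect.

**Lemma 3** *For the sphere, $\beta\le1-\rho\mu/100$.*

**Proof:** Let $Q^*:=1/r+(m-1)r\le n$, the value of $Q$ in a frozen state. Since $w_0=mr$ and $w_1=rQ^*$, we have
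$$1-\beta=\frac{E_\pi[G]}{E_\pi[P_0]},\qquad\text{where } G:=P_0\,(1-Q/Q^*).$$
The function $Q$ is convex on the simplex given by $p_j\ge1/n$ and $s\le1-2/n$, and it is at most $Q^*$ at the vertices. Hence $G\ge0$ in every reachable state.

At most $\tau$ pheromones exceed $1/n$, so at least $n/7$ indices $l$ have $p_l=1/n$. Each of these $e_l$ is sampled and accepted with probability $aP_0r$. One of them is thus accepted with probability at least $P_0/21$.

After such an iteration, $p_l=1-h$. By Lemma 1, the other pheromones exceed $1/n$ by at most $\mu$ in total. Put $v:=h(1-h)$ and $v_0:=(1/n)(1-1/n)$. As $Q$ and $-\ln P_0$ are convex, both are largest when one further pheromone equals $h$ and the rest equal $1/n$. So the new state satisfies
$$P_0\ge v(1-1/n)^{m-2}\ge v/2\qquad\text{and}\qquad Q^*-Q\ge1/v_0-1/v .$$
Since $v_0Q^*\le1$, it has
$$G\ge\frac{v-v_0}{2}=\frac{\mu(1-h-1/n)}2=\frac{\mu\rho(1-1/n)}2\ge\frac{\rho\mu}3 .$$
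By stationarity, $E_\pi[G]\ge E_\pi[P_0]\,\rho\mu/63$. ∎

### 4.3 The Star

For small $\rho$ we need a stronger bias. It is provided by the star, whose center attracts the process.

**Lemma 4** *There are absolute constants $\theta,\rho_1,c>0$ such that, for the star and $\rho\le\rho_1$, we have $\beta\le c\,(e^{-\theta/\rho}+\tau/n)$.*

**Proof:** We observe the pheromones from which the accepted samples are drawn. Given these, the accepted sample is $0^m$ with probability $\alpha:=1/(1+Q)$, and it is $e_j$ with probability $\xi_j:=\alpha p_j/(1-p_j)$. The long-run fraction of accepted samples that equal $0^m$ is
$$\bar\alpha=\frac{E_\pi[P_0]}{E_\pi[P_0(1+Q)]} .$$
As $w_0\le2$ and $w_1\ge1$, we have $\beta\le2/(m\bar\alpha)$. Let $\nu$ be the long-run fraction of accepted samples that are drawn while the process is frozen at a unit vector.

Suppose that $\nu\ge1/2$. By Lemma 1, the acceptance probability is at least $1/18$. An update changes it by at most $\rho(1+\sum_jp_j)\le3\rho$. Moreover,
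$$\frac{\xi_j}{1-\xi_j}\le\frac{1}{1+(m-1)r}\cdot\frac{p_j}{1-p_j}.$$
So Lemma 2 applies to every bit, with $\gamma=1/18$ and $\rho_1:=\lambda/3$.

Consider the expected change of $\sum_je^{\theta p_j/\rho}$ from one acceptance to the next. A bit with $p_j<100/n$ has $\xi_j\le200\alpha/n$ and $e^{\theta p_j/\rho}\le2$, so these bits contribute at most $100M\alpha$ in total. No other bit contributes a positive amount, and a bit with $p_j=1-1/n$ contributes at most $-\theta e^{\theta/\rho}/(320n)$. The sum is bounded, so its long-run average change is zero. This gives
$$100M\bar\alpha\ge\nu\,\theta e^{\theta/\rho}/(320n),$$
and $\beta=O(e^{-\theta/\rho})$ follows.

Now suppose that $\nu<1/2$. Call an acceptance *regular* if the sample is some $e_j$ with $p_j>1/2$. By Lemma 1, there is at most one such $j$, and accepting $e_j$ preserves $p_j>1/2$. Hence $\tau$ consecutive regular acceptances freeze the process at a unit vector. An acceptance is irregular with probability at most $\alpha(1+2\sum_jp_j)\le5\alpha$. It follows that $1/2<1-\nu\le5\tau\bar\alpha$, and $\beta=O(\tau/n)$. ∎

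A jump between clusters will flip $K$ address bits, and MMAS may undo it before these bits are frozen. We will see that a jump survives with probability at least
$$\varphi:=\exp\Bigl(-6\sum_{t=1}^{\tau}q_t^K\Bigr).$$
For large $K$, the bias outweighs this loss.

**Corollary 1** *There are $K_0=K_0(C)$ and a choice of $Y$, depending only on $\rho$, such that $\varphi-\beta\ge n^{-C-1}$ for all $K\ge K_0$ and $a\in[1/3,1]$.*

**Proof:** Choose an absolute constant $\rho_0\le\rho_1$ with $c\,e^{-\theta/(2\rho_0)}\le1/8$.

If $\rho<\rho_0$, take the star. We have $\sum_tq_t^K\le1/(K\rho)+\tau/n$. For $K\ge\max\{12/\theta,\,12C\}$, this gives
$$\varphi\ge\tfrac12\max\{e^{-\theta/(2\rho)},\,n^{-1/2}\}.$$
Lemma 4 yields $\beta\le\varphi/2$, and the claim follows.

If $\rho\ge\rho_0$, take the sphere. We have $1-\varphi\le6(h^K/\rho+\tau n^{-K})$. Since $h\le\max\{2/n,2\mu\}$ and $h\le1-\rho_0$, we also have $h^K\le(2/n)^K+2\mu(1-\rho_0)^{K-1}$. By (2), $1-\varphi\le\rho\mu/200$ for large $K_0$. Lemma 3 yields $\varphi-\beta\ge\rho\mu/200\ge n^{-C-1}$. ∎

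## 5 Plateaus with a Direction

### 5.1 Construction

Fix $Y$ as in Corollary 1 and an integer $K\ge\max\{K_0,\,35+46C\}$. Three parameters will be chosen later: a number $k=O(\log n)$, a multiple $N=\mathrm{poly}(n)$ of $K$, and an index $j_0\in\{0,\dots,N\}$.

We first need a long path in the sense of Horn, Goldberg, and Deb (1994) and Rudolph (1997). Put $d:=\lceil\log_2(N+1)\rceil$ and $\ell:=\lfloor n/(6d)\rfloor=\Omega(n/\log n)$. Take a Hamiltonian path in $\{0,1\}^d$ and replace each coordinate by $\ell$ bits that are flipped one after another. Let $u_0,\dots,u_N$ be the first points of the resulting path, translated by XOR so that $u_{j_0}$ is all zeros. Then
$$H(u_i,u_j)=|i-j|\ \text{ if }|i-j|<\ell,\qquad H(u_i,u_j)\ge\ell\ \text{ otherwise.} \tag{4}$$
Indeed, consecutive edges of the Hamiltonian path flip different coordinates. Any other two edges are disjoint, so some coordinate is 0 throughout one of them and 1 throughout the other.

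We divide the $n$ bits into

- an *address* of $d\ell$ bits,
- three *blocks* of $m$ bits each, numbered modulo 3,
- $k$ *free* bits, and
- at least $n/4$ *idle* bits.

The *frame* of a string consists of all bits except the free ones. The idle bits are 0 in all strings defined next.

For $0\le i\le N/K$, *cluster* $i$ is the set of frames with address $u_{iK}$ in which block $i-1$ equals $e_1$, block $i$ lies in $Y$, and block $i+1$ equals $0^m$. Block $i$ is its *active* block. The *core* consists of all strings whose frame lies in a cluster, with arbitrary free bits.

The plateau $S$ consists of the core and the following *connectors*, in which all free bits are 0:

- for each $j$, the string with address $u_j$ and three zero blocks;
- for each $i$, the string with address $u_{iK}$, block $i-1$ equal to $e_1$, and the other two blocks zero.

From a core point, we reach a connector of the first kind by clearing the free bits, then the active block, and then block $i-1$. So $S$ is connected. It contains $0^n$, and $|S|\le(N+1)n2^k$.

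The free bits hide the connectors behind a needle of logarithmic length, as in the function NH-OneMax of Gutjahr and Sebastiani (2008). Most of the movement therefore takes place by jumps between clusters.

A point with address $u_j$ has *position* $J=j$. A *long jump* is a sample in $S$ whose position differs from that of $x^*\in S$ by at least $\ell$. By (4), its probability in any iteration is at most
$$(N+1)h^\ell\le(N+1)e^{-\rho\ell}. \tag{5}$$

We also need to know where the plateau is entered. Until then, both algorithms run as on $-|x|$, where the distribution of every sample is invariant under permutations of the bits. Restricted to the address and the blocks, the points of $S$ with $|J-j_0|\ge\ell$ form at most $(N+1)n$ patterns. Each pattern has at least $\ell$ ones and at least $\ell$ zeros. Hence the probability of entering $S$ at such a point within $t$ iterations is at most
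$$t\,(N+1)n\,2^{-\ell}. \tag{6}$$

### 5.2 Drift Along the Plateau

The *walk* is MMAS on $S$ with long jumps rejected. The *core walk* additionally rejects all samples outside the core. In the core walk, the frame evolves independently of the free bits.

The *rest frame* of a cluster is the frame whose active block is $e_1$. The process is *at rest* if $x^*$ has a rest frame and all frame bits are frozen. An iteration is *quiet* if the sampled frame either equals the current frame or would be rejected by the walk whatever the free bits are.

**Lemma 5** *The following holds from any state.*

(a) *The core walk keeps its address for the next $\tau$ iterations with probability at least $\varphi$.*

(b) *After $\tau+1$ iterations, the core walk has a rest frame with probability at least $n^{-9-6C}$. For the walk, this probability is at least $n^{-9-6C-K}$.*

(c) *If $x^*$ has a rest frame, the next $t$ iterations are quiet with probability at least $e^{-9(1/\rho+t/n)}$.*

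**Proof:** All idle bits are sampled as 0 with probability at most $e^{-1/4}<0.8$. So the probability of sampling a frame that occurs in $S$ is always below $0.8$. We use (1) and the inequality $1-z\ge e^{-3z}$ for $0\le z\le0.8$.

(a) By (4), a move to another cluster flips the next $K$ address bits in one of the two directions. In the $t$-th iteration, this has probability at most $2q_t^K$.

(c) An iteration that is not quiet flips one of two address bits or the first bit of the active block. This has probability at most $3q_t$.

(b) In the same way, both processes keep their address for $\tau$ iterations with probability at least $e^{-6(1/\rho+\tau/n)}\ge e^{-6}n^{-6C}$. Then the address and the idle bits are frozen.

Since $x^*$ never has more than two ones in the blocks, their pheromones now sum to at most $3m/n+2+3m(1-\rho)^\tau\le3$. At most five of them exceed $1/2$, and the others satisfy $1-p_j\ge4^{-p_j}$. So any assignment to the blocks with two ones has probability at least $n^{-7}/64$.

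The core walk therefore samples the rest frame of its cluster with probability at least $n^{-8}$. The walk needs at most $K$ further address flips to reach the nearest cluster. ∎

By (b) and (c), from any state the core walk is at rest after $2\tau+1$ iterations with probability $\Omega(n^{-9-15C})$. So its expected time to the next rest is at most
$$R:=n^{10+15C}.$$
The same proof applies if all samples outside the current cluster are rejected. Note that $R$ does not depend on $K$. A *cycle* lasts from one time at rest to the next.

**Lemma 6** *In a cycle of the core walk that starts in a cluster $i$ with $0<i<N/K$, the expected change of $J$ is at most $-n^{-K-C-4}$.*

**Proof:** Call a sample an *exit* if its frame lies in another cluster and it is not a long jump. Up to the first exit, the core walk equals the process that rejects all exits. In that process, the frame bits outside the active block stay frozen, and the active block performs the cluster process with $a=(1-1/n)^{n-k-m}$. Let $\sigma$ be its return time to rest, so $E[\sigma]\le R$. In each iteration, an exit has probability at most $2n^{-K}$, and an exit to a cluster other than $i\pm1$ has probability at most $2n^{-2K}$.

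An exit to cluster $i-1$ flips $K$ address bits and one bit of block $i+1$, turns block $i-1$ from $e_1$ into an element of $Y$, and has $0^m$ in the active block. Its probability is $ar^{K+1}w_1P_0$. An exit to cluster $i+1$ flips $K$ address bits and one bit of block $i-1$, turns block $i+1$ from $0^m$ into an element of $Y$, and has $e_1$ in the active block. Its probability is $ar^{K+1}w_0$ times the probability of sampling $e_1$.

Let $B$ and $F$ be the expected numbers of these backward and forward exits up to time $\sigma$. The expected occupation measure of a cycle is $E[\sigma]\,\pi$, so
$$B=ar^{K+1}w_1\,E[\sigma]\,E_\pi[P_0],\qquad F=ar^{K+1}w_0\,E[\sigma]\,E_\pi[P_0Q]/m=\beta B .$$
The first iteration alone shows $B\ge n^{-K-2}/3$.

The expected number of exits other than the first is at most $(2n^{-K}R)^2$. Hence the cycle of the core walk has a first exit to $i-1$ with probability at least $B-4n^{-2K}R^2$. It has a first exit to $i+1$ with probability at most $F$.

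Call this cycle *exceptional* if one of the following happens in it:

- the first exit leads to a cluster other than $i\pm1$;
- the first exit leads to $i\pm1$, and a third cluster is visited later;
- the address is kept for $\tau$ iterations after the first exit and changes later.

The last two events require an exit and, afterwards, a flip of $K$ frozen address bits in one of two directions. So the cycle is exceptional with probability $O(n^{-2K}R^2)$. When it becomes exceptional, $J$ has changed by at most $2n$, and the expected further change is at most $nR$.

In a cycle that is not exceptional, $J$ increases only after a forward first exit, and then by at most $K$. It decreases by $K$ if a backward first exit is followed by $\tau$ iterations with constant address. By Lemma 5(a) and Corollary 1, the expected change of $J$ is at most
$$-K(\varphi-\beta)B+O(n^{1-2K}R^3)\le-n^{-K-C-3}/3+O(n^{31+45C-2K}).$$
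The claim follows from $K\ge35+46C$. ∎

To pass from the core walk to the walk, we show that the free bits are rarely all 0. The last step of the proof is a monotone coupling of the kind used, e.g., by Doerr and Zheng (2020).

**Lemma 7** *Consider a single bit, in any initial state, whose samples are accepted in a fixed set of iterations. In every iteration preceded by at least $200n/\rho$ acceptances, it is sampled as 1 with probability at least $1/4$.*

**Proof:** Let $p<1/2$ be the pheromone at an acceptance. At the next acceptance it equals $p+\eta(X-p)$, cut off at the borders, where $\eta\in[\rho,1]$ is fixed and $X$ is 1 with probability $p$.

Let $g(p):=p-\rho\ln(1+p/\rho)$. On $[0,1]$ we have $0\le g\le1$, $0\le g'\le1$, and $g''(p)=\rho/(p+\rho)^2$. Without borders, convexity shows that the expected increase of $g$ is smallest for $\eta=\rho$. By Taylor's formula, it is then at least
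$$\frac{\rho^3p}{4(p+2\rho)^2}.$$
The lower border can only increase $g$. The upper border costs at most $p/n$, which by (2) is at most half of this amount. On $[1/n,1/2]$, the function $p/(p+2\rho)^2$ is smallest at an endpoint, so the expected increase is at least $\rho/(72n)$. By additive drift and Markov's inequality, with probability at least $1/2$ one of the first $200n/\rho$ accepted samples is drawn with $p\ge1/2$.

From such an iteration on, compare the runs starting with $p$ and $1-p$. If both use the same uniform random numbers, the first dominates the second. In distribution, they are mirror images of each other. So every later sample of the first run is 1 with probability at least $1/2$. ∎

**Lemma 8** *There are $k=O(\log n)$ and $L=\mathrm{poly}(n)$, not depending on $N$ and $j_0$, with the following property. From every state of the walk with $L<J<N-L$, there is a stopping time between $1$ and $L/n$ at which $J$ has decreased by at least 1 in expectation.*

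**Proof:** Put $W:=\lceil700n/\rho\rceil$. An *attempt* consists of $2\tau+1+W$ iterations. It *succeeds* if

- $x^*$ has a rest frame after the first $\tau+1$ iterations,
- all remaining iterations are quiet, and
- at least $200n/\rho$ of them sample this frame again.

Given the first two conditions, each of the last $W$ iterations samples the frame independently with probability at least $1/3$. By Lemma 5 and (2), an attempt from any state succeeds with probability at least $n^{-c_1}$, for an integer $c_1$ that depends only on $C$ and $K$. A successful attempt ends at rest.

We perform attempts until one succeeds, but for at most $T_1:=n^{c_1+3}$ iterations. A success occurs with probability at least $1/2$. After a success we run $T_2$ further iterations and stop. Without a success we stop at once. We put $L:=n(T_1+T_2)$ and choose $T_2$ below.

Let the core walk start after iteration $\tau+1$ of an attempt that has reached a rest frame, using the same random numbers as the walk. Success is determined by its sampled frames. Given all these frames, its free bits are independent, and each behaves as in Lemma 7. After a success, the two processes agree until all free bits are sampled as 0. This happens in the next $T_2$ iterations with probability at most $T_2(3/4)^k$.

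In these iterations, the core walk starts at least $T_2/R$ cycles in expectation, and Lemma 6 applies to each of them. Completing the last cycle changes $J$ by at most $nR$ in expectation. By optional stopping, the expected change of $J$ in the $T_2$ iterations of the walk is at most
$$-T_2\,n^{-K-C-4}/R+nR+2nT_2^2(3/4)^k .$$
Choose first $T_2=\mathrm{poly}(n)$ and then $k=O(\log n)$ so that this is at most $-2nT_1-2$. The attempts change $J$ by at most $nT_1$, which proves the lemma. ∎

We fix this $k$ and call the iterations up to the stopping time a *round*. Within a round, $J$ changes by less than $L$. As in the drift method of Hajek (1982), the inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that the change $\Delta J$ in a round satisfies
$$E\bigl[e^{\Delta J/(2L^2)}\bigr]\le1-\frac1{4L^2}. \tag{7}$$
In particular, a sequence of consecutive rounds ever gains $2nL^2$ positions with probability at most $e^{-n}$. Put $D:=2nL^2+4L$.

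### 5.3 Separating MMAS from the (1+1) EA

We first let the drift point away from the optimum. By Theorem 1, the (1+1) EA optimizes the resulting function in expected polynomial time.

**Theorem 2** *Assume (2). There is a plateau function of polynomial size with a unique optimum on which the optimization time of MMAS is $e^{\Omega(\rho n/\log n)}$ with probability $1-e^{-\Omega(\rho n/\log n)}$. The degree of the polynomial and the hidden constants depend only on $C$.*

**Proof:** Let $j_0:=0$, and let $N$ be the smallest multiple of $K$ that is at least $D$. The optimum is the connector with address $u_N$ and three zero blocks.

Unless one of the events bounded in (5) and (6) occurs, MMAS enters $S$ at a position below $\ell$ and then follows the walk. Whenever $J\le L$, we wait until $J>L$, at which time $J\le2L$. We then perform rounds until one ends with $J\le L$ or with $J\ge N-L$. By (7), the second outcome has probability at most $e^{-n}$, and the optimum cannot be reached before it has occurred.

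So the optimum is found within $t$ iterations with probability at most
$$t\,\bigl(e^{-n}+(N+1)e^{-\rho\ell}+(N+1)n2^{-\ell}\bigr).$$
Choosing $t=\lfloor e^{\rho\ell/2}\rfloor$ completes the proof. ∎

The drift can also carry MMAS away from a large region in which the (1+1) EA gets lost.

**Theorem 3** *Assume (2). There is a plateau function of exponential size, with polynomially many optima, on which MMAS needs polynomial time with probability $1-e^{-\Omega(\rho n/\log n)}$ and the (1+1) EA needs time $2^{\Omega(n)}$ with probability $1-O(1/n)$.*

**Proof:** Let $N:=Kn^52^kD$ and $j_0:=N-D$. The optima are the points of $S$ with $J\le L$. We enlarge $S$ by a *room*, which consists of all strings with address $u_N$, zero blocks, zero free bits, and arbitrary idle bits. It has at least $2^{n/4}$ points, and $S$ stays connected. The bounds (5) and (6) remain valid. Rounds that start below $N-2L$ are unaffected, since from there the room can only be reached by a long jump.

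On $-|x|$, MMAS finds an improvement in expected time $O(n^2(\log n)/\rho)$ from any non-optimal state (Neumann, Sudholt, and Witt, 2007, proof of Theorem 6). By Markov's inequality and repetition, both algorithms thus reach $S$ in polynomial time with probability $1-e^{-n}$. By (6), with probability $1-e^{-\Omega(\ell)}$ they enter at a point $x$ with $|J(x)-j_0|<\ell$.

For MMAS, we perform rounds until one ends with $J\le L$ or with $J\ge N-2L$. By (7), the second outcome has probability at most $e^{-n}$. Also by (7), more than $4L^2(n+N)$ rounds are needed with probability at most $e^{-n}$. Together with (5), this proves the first claim.

The transition matrix of the (1+1) EA on $S$ is symmetric, hence doubly stochastic. So the probabilities of reaching $S^*$ within $t$ steps, summed over all starting points, add up to at most $(t+1)|S^*|$. Thus the room contains a point $z$ from which $S^*$ is reached within $2^{n/8}$ steps only with probability $2^{-\Omega(n)}$.

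Splitting the run into excursions from $x$ shows that $S^*$ is reached before $z$ with probability at most $\mathcal C(x,S^*)/\mathcal C(x,z)$. A Hamming path in $S$ of length at most $D+3n$ joins $x$ and $z$, so (E1) gives $\mathcal C(x,z)=\Omega(1/(nD))$.

From any point, the expected squared change of $J$ in one step is at most $n^2+N^2(N+1)n^{-\ell}\le2n^2$. Moreover, $J$ is constant on the room, and at most $(N+1)n2^k$ points lie outside it. Applying (E3) to $g=(J-L)/(J(x)-L)$ gives $\mathcal C(x,S^*)=O(n^32^k/N)$. The ratio is therefore $O(n^42^kD/N)=O(1/n)$. ∎

## 6 Small Evaporation Factors and the Threshold

For $\rho=o(1/\log n)$ no chain is needed. A single star holds MMAS for superpolynomial time.

**Theorem 4** *Let $n^{-C}\le\rho=o(1/\log n)$ for a constant integer $C$. There is a plateau function of polynomial size with a unique optimum on which the optimization time of MMAS is $n^{\omega(1)}$ with probability $1-o(1)$.*

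**Proof:** Let $b:=\min\{\lceil\ln n\rceil,\lceil(\rho\ln n)^{-1/2}\rceil\}$, so $b\to\infty$. Choose an even $k=O(\log n)$ with $\binom k{k/2}\ge n^{C+6}$, and a string $w^\circ\in\{0,1\}^k$ with $k/2$ ones. Write $x=(y,z,w)$, where $z$ has $b$ bits and $w$ has $k$ bits. The plateau consists of
$$S_0:=\{(y,0^b,w):|y|\le1\}$$
and the *tail* of points $(e_1,1^i0^{b-i},w^\circ)$, $1\le i\le b$. The last tail point is the optimum. This set is connected and has polynomial size.

Let $p$ be the pheromone of $y_1$. Put $\delta:=1/(10b)$ if $\rho\ge n^{-1/10}$, and $\delta:=n^{-1/20}$ otherwise. In both cases, $b\delta\le1/10$ and $\delta/\rho\ge(b\ln n)/40$.

*The initial phase.* Let $t_0:=n^{C+5}$, and consider the run with the tail removed from the plateau. Its distribution is invariant under permutations of $y$ and of $w$. So with probability $1-O(1/n)$, it does not sample $w^\circ$ up to time $t_0$ and thus agrees with the real run.

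By the bound on improvements quoted in the proof of Theorem 3, it reaches $S_0$ before time $t_0-2\tau$ with probability $1-o(1)$. At time $t_0$, the $z$-bits are then frozen at 0. By Lemma 1(a), the $y$-bits satisfy $s\le1-1/n$, so at most $2\sqrt n$ of their pheromones exceed $n^{-1/2}$. By symmetry, with probability $1-o(1)$ we also have $y_1^*=0$ and $p\le n^{-1/2}\le\delta/2$.

From then on, $s\le1-1/n$ persists. No $z$-pheromone exceeds $p$, since $z_i\le y_1$ on the plateau. We *stop* the run as soon as $p>\delta$.

*Stopping is unlikely.* Before the stop, the acceptance probability is at least $(1-\delta)^b/6\ge1/7$ by Lemma 1(b). An update changes it by at most $\rho(3+b+k)=o(1)$. The odds of $y_1=1$ in an accepted sample are at most
$$\frac p{1-p}\cdot\frac{1+\sum_{i\ge1}(\delta/(1-\delta))^i}{1+(n-b-k-1)/(n-1)}\le\frac1{1.05}\cdot\frac p{1-p}.$$
So Lemma 2 applies to $Z=e^{\theta p/\rho}$ with $\gamma=1/7$. If the stop occurs between two acceptances, we complete that waiting time using the last acceptance probability before the stop. This can only increase $p$.

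From one acceptance to the next, $Z$ grows in expectation by at most $Me^{100\theta/(n\rho)}\le Me^{\theta\delta/(2\rho)}$. By Markov's inequality, the run is stopped within $t$ iterations with probability at most
$$(1+Mt)\,e^{-\theta\delta/(2\rho)}=t\cdot n^{-\Omega(b)} .$$
It remains to show that a fixed iteration samples the optimum before the stop with probability $n^{-\Omega(b)}$. A union bound then gives an optimization time of $n^{\Omega(b)}$ with probability $1-o(1)$.

*Sampling the optimum is unlikely.* If $\rho<n^{-1/10}$, the probability is at most $\delta^b=n^{-b/20}$. So let $\rho\ge n^{-1/10}$. Put $U:=Z-1$ before the stop and $U:=0$ afterwards. Before the stop, $\theta p/\rho\le U\le(\theta p/\rho)Z$. The two bounds of Lemma 2 therefore give
$$E[U']\le(1-\rho/160)\,U+O(1/n).$$
Since $U\le e^{1/\rho}$, from any state we have $E[U]=O(1/(n\rho))$ at every acceptance after the first $\lceil n^{1/4}\rceil$. Each such acceptance has $y_1=1$ and precedes the stop with probability $O(1/n)$. Moreover, $\tau\le n^{1/4}$ consecutive acceptances with $y_1=0$ freeze the $z$-bits at 0.

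As the acceptance probability is at least $1/7$, with probability $1-o(1)$ the next $n^{1/3}$ iterations contain a time at which the run is stopped or all $z$-bits are frozen at 0. Consequently, the $\lceil\sqrt n\rceil$ iterations preceding a fixed iteration contain such a time with probability $1-2^{-\Omega(n^{1/6})}$. For iterations close to $t_0$, the time $t_0$ itself serves.

To sample the optimum before the stop, each $z$-bit must then be sampled as 1 within this window or in the fixed iteration, while its pheromone is $1/n$. Generating the samples from independent uniform random numbers, we see that this has probability at most $(2/\sqrt n)^b$. ∎

The results now cover every choice of the evaporation factor.

**Theorem 5** *For any $\rho=\rho(n)\in(0,1]$, the following are equivalent.*

(a) *MMAS has polynomial expected optimization time on every sequence of plateau functions of polynomial size.*

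(b) *$\mu=n^{-\omega(1)}$, that is, $\rho\ge1-1/(n-1)-n^{-\omega(1)}$.*

**Proof:** Theorem 1 shows that (b) implies (a). If (b) fails, then $\mu\ge n^{-C}$ for some $C$ and infinitely many $n$. After enlarging $C$ and passing to a subsequence, one of the following holds for all remaining $n$:
$$\rho\ge1/(C\ln n),\qquad n^{-C}\le\rho=o(1/\log n),\qquad\text{or}\qquad\rho=n^{-\omega(1)}.$$
In the first two cases, Theorems 2 and 4, applied along the subsequence, contradict (a).

In the last case, take $S=S^*=\{0^n\}$. During the first $1/(4\rho)$ iterations, all pheromones are at least $1/4$, so each sample is optimal with probability at most $(3/4)^n$. The expected optimization time is $\Omega(\min\{1/\rho,(4/3)^n\})$, which is superpolynomial. ∎

## 7 Conclusions

Accepting ties lets the (1+1) EA explore every connected plateau of polynomial size. We have shown that MMAS keeps this guarantee only if its memory is negligible. So MMAS, although robust on unimodal functions with polynomially many values, has a sharp transition in $\rho$ on plateaus, and the transition lies where it stops being the (1+1) EA. For every constant $\rho\in(0,1)$, each of the two algorithms beats the other by a factor $e^{\Omega(n/\log n)}$, with high probability, on some plateau function.

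Our plateaus are worst-case constructions, and the degrees of the polynomials are large. It remains open whether a similar drift occurs on the plateaus of natural combinatorial problems, and whether the superpolynomial bound of Theorem 4 can be raised to $2^{n^{\Omega(1)}}$ throughout its range.
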